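# Hermite Zeros and Non-negative Independent Component Analysis: An Algorithm and a Matching Low-Degree Sample Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations an efficient algorithm needs to separate $n$ independent non-negative sources. The sources are assumed to have uniformly subexponential tails, and their means are at most $M$ times their standard deviations. Let $h_j$ be the largest zero of the $j$th Hermite polynomial. If $h_{j-1}<M<h_j$, a polynomial-time algorithm separates all the sources from $n^{j-1/2}$ observations, up to logarithmic factors. At $M=h_j$ the exponent is $j$. No cumulant is assumed to be non-zero, and the separation is exact if each source vanishes with probability bounded away from zero. For every $M$, we prove that low-degree polynomial estimators cannot achieve a smaller exponent, even for identically distributed well-grounded sources.

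## 1 The Sample Size Problem in Non-negative ICA

In the ICA model $\mathbf x=\mathbf A\mathbf s$, the matrix $\mathbf A$ is unknown and invertible, and the sources $s_1,\dots,s_n$ are independent with unit variances [9]. Non-negative ICA adds the assumption $s_i\ge0$. Plumbley [13] considered sources that are also *well-grounded*, meaning that they come arbitrarily close to zero. He proved that a rotation of the whitened, non-centered data then has non-negative outputs only if it separates the sources. Gradient, geodesic and neural algorithms have been built on this fact [14, 11, 12].

Yuan and Oja [25] proposed a FastICA-type iteration designed to stop after at most $n(n-1)/2$ steps. Their argument works with exact expectations, and it uses source vectors with a single non-zero entry. For independent sources with a fixed distribution, such vectors are exponentially rare in $n$. This leaves open how much data a finite, efficient procedure needs.

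The answer given here depends on the source means, which [25] keeps in the analysis and ordinary ICA discards. Write $m_i=E\{s_i\}$ and $\xi_i=s_i-m_i$. We assume

$$s_i\ge0,\qquad E\{\xi_i^2\}=1,\qquad m_i\le M,\qquad E\{e^{|\xi_i|/K}\}\le2. \tag{1}$$

The constants $K$ and $M$ are fixed while $n\to\infty$. Let $He_j$ be the monic orthogonal polynomials of the standard Gaussian law, and let $h_j$ be the largest zero of $He_j$. Thus $h_1=0$, $h_2=1$, $h_3=\sqrt3$ and $h_4\approx2.334$. For $j\ge2$ define

$$r(M)=\begin{cases}2j-1,& h_{j-1}<M<h_j,\\ 2j,& M=h_j.\end{cases}\tag{2}$$

**Theorem 1.** For all $K,M>0$ there are a constant $C$ and a randomized polynomial-time algorithm with the following property for all large $n$. Suppose that the sources are independent and satisfy (1), and that

$$N\ge n^{r(M)/2}(\log n)^C$$

independent observations are given. With probability at least $1-1/n$, the algorithm returns matrices $\mathbf W_0$ and $\mathbf W$ for which, after reordering the rows, the following hold.

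(a) Every row of $\mathbf W_0\mathbf A-\mathbf I$ has Euclidean norm $o(1)$.

(b) If $\delta\in[0,1]$ and $\Pr(s_i\le\delta)\ge Cn/N$ for all $i$, then every row of $\mathbf W\mathbf A-\mathbf I$ has norm at most $C\delta$, after a positive rescaling of the rows of $\mathbf W$. In particular, the separation is exact if $\Pr(s_i=0)\ge Cn/N$ for all $i$.

The exponent is a staircase function of $M$:

| $M$ | $(0,1)$ | $1$ | $(1,\sqrt3)$ | $\sqrt3$ | $(\sqrt3,h_4)$ |
|---|---|---|---|---|---|
| $r(M)/2$ | $3/2$ | $2$ | $5/2$ | $3$ | $7/2$ |

For example, suppose that each source is non-zero with probability at most $\theta<1/2$. The Cauchy–Schwarz inequality gives $m_i^2\le\theta/(1-\theta)<1$. Under the tail bound in (1), about $n^{3/2}$ observations therefore suffice for exact separation.

To show that the staircase belongs to the problem, we use the low-degree model of computation [17]. Let $\mathbf A$ be a uniformly random orthogonal matrix with columns $\mathbf a_i$. Let $s_i=m+\xi_i$, where the $\xi_i$ are independent with a common law $\nu$. A *polynomial estimator* is a polynomial in the observations $\mathbf x(1),\dots,\mathbf x(N)$ and their exact mean $\boldsymbol\mu=m\sum_i\mathbf a_i$. Since the order of the sources cannot be recovered, we use the symmetric targets

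$$X_\ell=\sum_{i=1}^n\xi_i(1)\xi_i(2)\cdots\xi_i(\ell).$$

These can be computed once the sources are separated, and $E\{X_\ell^2\}=n$.

**Theorem 2.** Let $\nu$ have bounded support, and let its first moment that differs from the standard Gaussian one have order $r\ge3$. For every $\varepsilon>0$ there is $c>0$ such that the following hold.

(a) If $N\le n^{r/2-\varepsilon}$, every polynomial estimator $f$ of degree at most $n^c$ has $E\{(f-X_4)^2\}\ge(1-o(1))n$. Moreover, every vector $\mathbf w$ of such estimators satisfies

$$E\Big\{\sum_i(\mathbf w^T\mathbf a_i)^6\Big\}\le o(1)\,E\{\|\mathbf w\|^{12}\}^{1/2}.$$

(b) If $N\ge n^{r/2+\varepsilon}$, some polynomial estimator of bounded degree has $E\{(f-X_4)^2\}=o(n)$.

For every $M>0$, one can take $m=M$ and choose $\nu$ so that $r=r(M)$, the sources are non-negative, and $\Pr(s_i=0)>0$.

The second statement in (a) says that not even one source is extracted: a unit vector $\mathbf w$ extracting a source would make both expectations equal to one. The sources in the last sentence satisfy (1) for large enough $K$, so the exponents in the two theorems match. Theorem 2 concerns polynomial estimators only. It is not a lower bound for all polynomial-time algorithms, and lattice methods are known to evade such bounds in some noiseless problems [2].

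The closest earlier work is that of Auddy and Yuan [1]. They found the exponent 2 for sources with non-zero kurtosis, together with a low-degree lower bound. Goyal, Vempala and Xiao [6] handle a non-zero cumulant of any fixed order with polynomially many samples, without determining the exponent.

The exponent $r/2$ is known for a single non-Gaussian direction in a Gaussian background [4]. That case settles neither theorem. The vector and matrix statistics that reveal one direction cannot tell apart $n$ sources with equal cumulants. For the lower bound, (1) allows no Gaussian background at all.

## 2 The Classical Cumulant Approach

Let $\kappa_\rho$ denote the cumulant of order $\rho$. Cumulant versions of FastICA rest on the identity $\kappa_\rho(\mathbf q^T\mathbf s)=\sum_iq_i^\rho\kappa_\rho(s_i)$, and they cannot see a source with $\kappa_\rho(s_i)=0$. For general sources, no finite set of orders is enough. Non-negativity supplies such a set, through the classical extremal property of Gaussian quadrature [21]. Quadrature laws were used as hard instances in [3].

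**Lemma 1.** (a) There is $\Delta=\Delta(K,M)\in(0,1]$ such that every source satisfying (1) has $|\kappa_\rho(s_i)|\ge\Delta$ for some $3\le\rho\le r(M)$.

(b) There is a law $\nu$ with finite support and smallest atom $-M$ whose first non-Gaussian moment has order $r(M)$.

*Proof.* Let $h_{j-1}<M\le h_j$.

(a) The laws of $\xi_i$ allowed by (1) form a weakly compact set on which all moments are continuous. So it suffices to show that no variable $\xi\ge-M$ shares its first $r(M)$ moments with a standard Gaussian $g$. Suppose that one does, and put $p(t)=He_j(t)/(t+h_j)$. This polynomial has degree $j-1$, so $E\{He_j(g)p(g)\}=0$. Hence

$$0\le E\{(\xi+M)p(\xi)^2\}=E\{(g+M)p(g)^2\}=(M-h_j)E\{p(g)^2\}.$$

This is impossible if $M<h_j$. If $M=h_j$, it forces $He_j(\xi)=0$ almost surely. But then $2j$ moments agree, which gives $E\{He_j(\xi)^2\}=j!$, a contradiction.

(b) Let $\mathbf J$ be the symmetric tridiagonal $j\times j$ matrix with off-diagonal entries $\sqrt1,\dots,\sqrt{j-1}$ and diagonal $(0,\dots,0,d)$. Its characteristic polynomial is $He_j-d\,He_{j-1}$. Choose $d$ so that $-M$ is a root. By interlacing, at most one eigenvalue lies below $-h_{j-1}$, so $-M$ is the smallest.

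Let $\nu$ be the spectral measure of $\mathbf J$ at the first basis vector. It charges every eigenvalue, because the off-diagonal entries are non-zero. Its $k$th moment is $(\mathbf J^k)_{11}$, a sum over closed walks of length $k$. The Gaussian moments are the same sums for the infinite matrix with zero diagonal. A closed walk needs $2j-1$ steps to use the entry $d$, and $2j$ steps to pass index $j$. Thus $2j-2$ moments agree. If $M=h_j$, then $d=0$ and $2j-1$ moments agree. In both cases the next moment differs, by the proof of (a). ∎

## 3 The Separation Algorithm

Put $r=r(M)$ and $N_0=\lceil n^{r/2}(\log n)^{C_1}\rceil$, with $C_1$ a large constant. The symbol $\hat E$ denotes an average of $N_0$ independent terms, formed each time from fresh observations. The whitened, non-centered data are $\mathbf z=\mathbf V\mathbf x=\mathbf B\mathbf s$, and $\mathbf b_i$ are the columns of $\mathbf B=\mathbf V\mathbf A$.

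There are two obstacles. First, the cumulant tensor of order $\rho$ is too large to estimate accurately from so few observations. We estimate its partial traces, as in [8], using Good's formula for cumulants [5]. Let $\omega$ be a primitive $\rho$th root of unity, and combine $\rho$ observations into

$$\mathbf Z=\sum_{t=1}^\rho\omega^t\mathbf z(t)=\mathbf B\boldsymbol\zeta,\qquad \zeta_i=\sum_{t=1}^\rho\omega^t\xi_i(t).$$

Adding the cumulant generating functions gives $\log E\{e^{y\zeta_i}\}=\rho\kappa_\rho(s_i)y^\rho/\rho!+O(y^{2\rho})$. So $E\{\zeta_i^k\}=0$ for $0<k<\rho$, and $E\{\zeta_i^\rho\}=\rho\kappa_\rho(s_i)$. By independence,

$$E\{(\mathbf Z^T\mathbf Z)^a\,\mathbf Z^{\otimes(\rho-2a)}\}=\rho\sum_i\kappa_\rho(s_i)\|\mathbf b_i\|^{2a}\,\mathbf b_i^{\otimes(\rho-2a)}.\tag{3}$$

There is no complex conjugation in $\mathbf Z^T\mathbf Z$, so this weight has size only about $\sqrt n$.

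Second, the traces of order one and two lose the individual sources when their cumulants are equal. We therefore stop at order three or four. For even $\rho$, let

$$\hat{\mathbf R}=\rho^{-1}\operatorname{Re}\hat E\{(\mathbf Z^T\mathbf Z)^{(\rho-4)/2}(\mathbf Z\otimes\mathbf Z)(\mathbf Z\otimes\mathbf Z)^T\}.\tag{4}$$

For odd $\rho$, form two independent copies $\hat{\mathbf T},\hat{\mathbf T}'$ of the third-order tensor below, and combine their matrix slices as in [7]:

$$\hat{\mathbf T}=\rho^{-1}\operatorname{Re}\hat E\{(\mathbf Z^T\mathbf Z)^{(\rho-3)/2}\mathbf Z^{\otimes3}\},\qquad \hat{\mathbf R}=\sum_{k=1}^n\hat{\mathbf T}_k\otimes\hat{\mathbf T}'_k.\tag{5}$$

In both cases $\hat{\mathbf R}$ is a symmetric $n^2\times n^2$ matrix. We regard it as an operator on $n\times n$ matrices, identifying $\mathbf u\otimes\mathbf v$ with $\mathbf u\mathbf v^T$.

The directions are extracted by random contraction under norm constraints, an idea from [10, 16]. Let $F(t)$ equal 0 for $|t|\le\Delta^2/2$ and 1 for $|t|\ge\Delta^2$, and be linear in between. Let $\mathbf G$ denote an $n\times n$ matrix of independent standard Gaussians. Define $\Gamma$ as a linear operator nearest to $F(\hat{\mathbf R})$ in operator norm, subject to

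$$E\{\Gamma(\mathbf G)\Gamma(\mathbf G)^T\}\preceq\mathbf I,\qquad E\{\Gamma(\mathbf G)^T\Gamma(\mathbf G)\}\preceq\mathbf I.\tag{6}$$

Each constraint bounds the operator norm of an $n\times n^3$ rearrangement of $\Gamma$, so this is a semidefinite program.

Finally, an approximate direction $\mathbf v$ is refined by the linear program

$$\text{minimize }\mathbf w^T\hat{\boldsymbol\mu}\quad\text{subject to}\quad\mathbf w^T\mathbf v=1,\qquad\mathbf w^T\mathbf z(t)\ge0\quad(t=1,\dots,N),\tag{7}$$

where $\hat{\boldsymbol\mu}=\hat E\{\mathbf z\}$. A similar rounding step is used in dictionary learning [20]. Table 1 collects the steps.

**Table 1.** The algorithm for separating all the sources.

1. Let $\mathbf V$ be the inverse square root of $\hat E\{(\mathbf x-\mathbf x')(\mathbf x-\mathbf x')^T/2\}$, where $\mathbf x,\mathbf x'$ are independent observations. Put $\mathbf z=\mathbf V\mathbf x$ and compute $\hat{\boldsymbol\mu}$.
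2. For $\rho=3,\dots,r$, carry out steps 3–6.
3. Compute $\hat{\mathbf R}$ by (4) or (5), and then $\Gamma$.
4. Repeat $n^{17}$ times: draw $\mathbf G$, take a top left singular vector $\mathbf v$ of $\Gamma(\mathbf G)$, and accept it if $\mathbf v^T\Gamma(\mathbf v\mathbf v^T)\mathbf v\ge0.6$.
5. Update each accepted vector $\lceil\log n\rceil$ times by $\mathbf v\leftarrow\Gamma(\mathbf v\mathbf v^T)\mathbf v$, normalizing each time. Keep the result unless $|\mathbf v^T\mathbf v'|>1/2$ for some previously kept $\mathbf v'$.
6. Reverse the sign of a newly kept $\mathbf v$ if $\operatorname{Re}\hat E\{(\mathbf v^T\mathbf Z)^\rho\}$ and $\operatorname{Re}\hat E\{(\mathbf v^T\mathbf Z)^{\rho-1}\hat{\boldsymbol\mu}^T\mathbf Z\}$ have opposite signs.
7. For each kept $\mathbf v$, solve (7). Output $\mathbf v^T\mathbf V$ as a row of $\mathbf W_0$ and $\mathbf w^T\mathbf V$ as a row of $\mathbf W$.

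## 4 Analysis of the Algorithm

Matrix norms are operator norms unless marked $F$ for Frobenius. We write $a\lesssim b$ if $a\le(\log n)^{C'}b$ for large $n$, where $C'$ does not depend on $C_1$. Bounds on random quantities hold with probability $1-n^{-\omega(1)}$, so polynomially many of them may be used together.

We use the matrix Bernstein inequality [22] in the following form. Let $\mathbf X_k$ be independent centered matrices of size polynomial in $n$. Suppose that $\|\mathbf X_k\|\le a$, and that $\sum E\{\mathbf X_k\mathbf X_k^*\}$ and $\sum E\{\mathbf X_k^*\mathbf X_k\}$ have norms at most $b^2$. Then $\|\sum\mathbf X_k\|\lesssim a+b$. In particular,

$$\|\hat E\{\mathbf X\}-E\{\mathbf X\}\|\lesssim \frac a{N_0}+\frac b{\sqrt{N_0}}\quad\text{if}\quad\|\mathbf X\|\le a,\quad\|E\{\mathbf X\mathbf X^*\}\|,\|E\{\mathbf X^*\mathbf X\}\|\le b^2.\tag{8}$$

Our summands satisfy their norm bounds outside events of probability $n^{-\omega(1)}$, and have polynomially bounded second moments. We apply the inequalities after setting the summands to zero on those events. This changes expectations by $n^{-\omega(1)}$, which is negligible below.

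### 4.1 The Proof of Theorem 1

*A. The cumulant matrices.* In this part, $N_0$ may be any integer between $n^{r/2}$ and $n^r$. Put $\varepsilon_0=(n^{r/2}/N_0)^{1/2}$.

Let $\mathbf I+\mathbf E$ be the covariance estimate of step 1 in source coordinates. Then $\mathbf B^T\mathbf B=(\mathbf I+\mathbf E)^{-1}$. Applying (8) with $a\lesssim n$ and $b^2\lesssim n$ gives

$$\|\mathbf E\|\lesssim\sqrt{n/N_0}\le n^{-1/4}\varepsilon_0.\tag{9}$$

The same bound holds for $\|\mathbf B-\mathbf U\|$, where $\mathbf U=(\mathbf u_1,\dots,\mathbf u_n)$ is the orthogonal polar factor of $\mathbf B$. We condition on $\mathbf B$ from now on.

**Lemma 2.** Let $\lambda_i=\kappa_\rho(s_i)$ for even $\rho$, and $\lambda_i=\kappa_\rho(s_i)^2$ for odd $\rho$. Then

$$\|\hat{\mathbf R}-\mathbf R\|\lesssim\varepsilon_0,\qquad\text{where}\quad\mathbf R=\sum_i\lambda_i(\mathbf u_i\otimes\mathbf u_i)(\mathbf u_i\otimes\mathbf u_i)^T.$$

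*Proof.* The tail bound gives $|\zeta_i|\lesssim1$ and $|\kappa_\rho(s_i)|=O(1)$. Since $E\{\zeta_i\}=E\{\zeta_i^2\}=0$, every form $\boldsymbol\zeta^T\mathbf H\boldsymbol\zeta$ has mean zero. Expanding the square shows that its second absolute moment is $O(\|\mathbf H\|_F^2)$. After truncation of the $\xi_i(t)$, the Hanson–Wright inequality [15] gives $|\boldsymbol\zeta^T\mathbf H\boldsymbol\zeta|\lesssim\|\mathbf H\|_F$. Therefore

$$\|\mathbf Z\|^2\lesssim n,\qquad|\mathbf Z^T\mathbf Z|\lesssim\sqrt n,\qquad\|E\{\mathbf Z\mathbf Z^*\}\|+\|E\{(\mathbf Z\otimes\mathbf Z)(\mathbf Z\otimes\mathbf Z)^*\}\|=O(1).\tag{10}$$

Let $\rho$ be even. By (10), the summand in (4) has $a\lesssim n^{\rho/4+1}\le n^{\rho/2}$ and $b^2\lesssim n^{(\rho-4)/2}n^2=n^{\rho/2}$. So (8) bounds the deviation by $\lesssim\varepsilon_0$. By (3), the expectation differs from $\mathbf R$ by $O(\|\mathbf B-\mathbf U\|)$.

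Let $\rho$ be odd. Put $\phi=(\mathbf Z^T\mathbf Z)^{(\rho-3)/2}/\rho$ and $\Phi=n^{(\rho-3)/4}$. Then $|\phi|\lesssim\Phi$ and $\Phi^2n^{3/2}/N_0\le\varepsilon_0^2$. For a real symmetric third-order tensor $\mathbf S$, let $\|\mathbf S\|$ be its norm as an $n\times n^2$ matrix. By (3), the tensor $\mathbf T=E\{\hat{\mathbf T}\}$ equals $\sum_i\tau_i\mathbf b_i^{\otimes3}$ with $\tau_i=\kappa_\rho(s_i)\|\mathbf b_i\|^{\rho-3}$, so $\|\mathbf T\|=O(1)$. The summand $\phi\,\mathbf Z(\mathbf Z\otimes\mathbf Z)^T$ has $a\lesssim\Phi n^{3/2}$ and $b^2\lesssim\Phi^2n^2$. Hence $\|\hat{\mathbf T}\|\lesssim n^{1/4}$.

Now fix any $\mathbf S$ with $\|\mathbf S\|\lesssim n^{1/4}$, and write $\mathbf S(\mathbf y)=\sum_ky_k\mathbf S_k$. We have $\mathbf S(\mathbf Z)=\sum_i\zeta_i\mathbf S(\mathbf b_i)$ and $\|\sum_i\mathbf S(\mathbf b_i)^2\|\le\|\mathbf B\|^2\|\mathbf S\|^2$. The Bernstein inequality thus gives $\|\mathbf S(\mathbf Z)\|\lesssim n^{1/4}$.

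The matrix $\sum_k\mathbf S_k\otimes\hat{\mathbf T}'_k$ is the real part of the average of $\mathbf X=\phi\,\mathbf S(\mathbf Z)\otimes\mathbf Z\mathbf Z^T$. Here $a\lesssim\Phi n^{5/4}$. Also

$$\mathbf X\mathbf X^*\preceq|\phi|^2\|\mathbf S(\mathbf Z)\|^2\|\mathbf Z\|^2\;\mathbf I\otimes\mathbf Z\mathbf Z^*,$$

and the conjugate bound holds for $\mathbf X^*\mathbf X$. So $b^2\lesssim\Phi^2n^{3/2}$, and (8) gives

$$\Big\|\sum_k\mathbf S_k\otimes(\hat{\mathbf T}'_k-\mathbf T_k)\Big\|\lesssim\varepsilon_0.$$

Use this with $\mathbf S=\hat{\mathbf T}$, which is independent of $\hat{\mathbf T}'$. Use it again with $\mathbf S=\mathbf T$, with $\hat{\mathbf T}$ in place of $\hat{\mathbf T}'$ and the two factors exchanged. It follows that $\hat{\mathbf R}$ is within $\lesssim\varepsilon_0$ of

$$\sum_k\mathbf T_k\otimes\mathbf T_k=(\mathbf B\otimes\mathbf B)\operatorname{diag}_{(i,j)}(\tau_i\tau_j\,\mathbf b_i^T\mathbf b_j)\,(\mathbf B\otimes\mathbf B)^T.$$

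This differs from $\mathbf R$ by $O(\|\mathbf B-\mathbf U\|)$. ∎

We now take $C_1$ so large that every quantity bounded by $\lesssim\varepsilon_0$ in this section is $o(1)$.

*B. The directions.* The spectra of $\mathbf R$ and $\hat{\mathbf R}$ lie in a fixed interval. Approximating $F$ uniformly there by polynomials shows that $\|F(\hat{\mathbf R})-F(\mathbf R)\|=o(1)$. With $f_i=F(\lambda_i)\in[0,1]$, the operator $F(\mathbf R)$ maps $\mathbf H$ to $\sum_if_i(\mathbf u_i^T\mathbf H\mathbf u_i)\mathbf u_i\mathbf u_i^T$. It satisfies (6), so

$$\|\Gamma-F(\mathbf R)\|=o(1).\tag{11}$$

We first show that every accepted vector converges to a source direction. Put $v_i=\mathbf v^T\mathbf u_i$. By (11), acceptance implies $\sum_if_iv_i^4\ge0.59$, so $f_jv_j^2\ge0.59$ for some $j$. Let $x$ be the tangent of the angle between $\mathbf v$ and the line of $\mathbf u_j$. Then $x^2/f_j\le0.41/0.59<0.7$. The update in step 5 is $\sum_if_iv_i^3\mathbf u_i+o(1)$, so the new tangent is at most

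$$x^3/f_j+o(1)\le0.7x+o(1).$$

The condition $x^2/f_j<0.7$ therefore persists, and step 5 ends within $o(1)$ of $\pm\mathbf u_j$. Since $f_j>0$, we also have $|\kappa_\rho(s_j)|\ge\Delta^2/2$.

Next we show that every source is found. By Lemma 1(a), source $i$ has $f_i=1$ at some order $\rho\le r$. Write $\mathbf G=g\,\mathbf u_i\mathbf u_i^T+\mathbf G'$, where $g$ is standard Gaussian and independent of $\mathbf G'$. By (6), $\Gamma(\mathbf G')$ is a Gaussian matrix series with variance parameter at most one. Such a series satisfies $\Pr(\|\Gamma(\mathbf G')\|\ge t)\le2ne^{-t^2/2}$ [22].

Take $t=\sqrt{2\log4n}$. The event $\{\|\Gamma(\mathbf G')\|\le t,\ |g|\ge4t\}$ has probability at least a constant times $n^{-16}/t$. It therefore occurs in one of the $n^{17}$ trials with probability $1-n^{-\omega(1)}$. On this event,

$$\Gamma(\mathbf G)/g=\mathbf u_i\mathbf u_i^T+\mathbf H,\qquad\|\mathbf H\|\le1/4+o(1).$$

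The top singular value is at least $1-\|\mathbf H\|$. Hence the part of $\mathbf v$ orthogonal to $\mathbf u_i$ has norm at most $\|\mathbf H\|/(1-\|\mathbf H\|)\le1/3+o(1)$. This gives $v_i^4>0.7$, so $\mathbf v$ is accepted and converges to $\pm\mathbf u_i$. Exactly one vector is thus kept for each source.

*C. The signs.* Write $\hat{\boldsymbol\mu}=\mathbf B\hat{\mathbf m}$. By (8), $\|\hat{\mathbf m}-\mathbf m\|=o(1)$. We have

$$\mathbf B^T\mathbf B\mathbf m=\mathbf m-\mathbf E\mathbf m+\mathbf E^2(\mathbf I+\mathbf E)^{-1}\mathbf m.$$

Each entry of $\mathbf E\mathbf m$ is an average of centered terms of size $\lesssim\|\mathbf m\|\le M\sqrt n$, so it is $\lesssim\sqrt{n/N_0}$. By (9), the last term has norm $\lesssim n^{3/2}/N_0\le\varepsilon_0^2$. Consequently $\max_j|\mathbf b_j^T\hat{\boldsymbol\mu}-m_j|=o(1)$.

Let $\mathbf v=\sigma\mathbf u_i+o(1)$, with $\sigma=\pm1$, be kept at order $\rho$. Then $\sum_{j\ne i}(\mathbf v^T\mathbf b_j)^2=o(1)$. By (3) with $a=0$, the two averages in step 6 have expectations

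$$\rho\kappa_\rho(s_i)\sigma^\rho+o(1)\qquad\text{and}\qquad\rho\kappa_\rho(s_i)\sigma^{\rho-1}m_i+o(1).$$

Their sampling errors are $\lesssim\sqrt{n/N_0}$. The mean $m_i$ is bounded away from zero, because $1\le E\{s_i^2\}\le m_i^{2/3}E\{s_i^4\}^{1/3}$. The product of the two averages therefore has sign $\sigma$. After step 6 we have $\mathbf v=\mathbf u_i+o(1)$, and so $\mathbf B^T\mathbf v=\mathbf e_i+o(1)$. This proves (a).

*D. The linear program.* For a unit vector $\mathbf c$, the variable $\mathbf c^T\boldsymbol\xi$ has mean zero, variance one and bounded fourth moment. By Hölder's inequality, its negative part has mean bounded away from zero. The Paley–Zygmund inequality then gives $\Pr(\mathbf c^T\boldsymbol\xi\le-\gamma)\ge\gamma$ for some $\gamma=\gamma(K)>0$.

Under the hypothesis of (b), at least $Cn/2$ observations have $s_i\le\delta$. In these observations the other sources keep their original distribution. By the Vapnik–Chervonenkis inequality [23], $k$ independent points in $\mathbb R^n$ estimate the probabilities of all half-spaces within $O(\sqrt{n/k})$, with probability at least $1-e^{-n}$. If $C$ is large enough, it follows that for every $\mathbf c\perp\mathbf e_i$ some observation satisfies

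$$s_i\le\delta,\qquad\mathbf c^T\boldsymbol\xi\le-\gamma\|\mathbf c\|.\tag{12}$$

Change variables to $\mathbf q=\mathbf B^T\mathbf w$, and put $\mathbf d=\mathbf B^{-1}\mathbf v=\mathbf e_i+o(1)$. Program (7) minimizes $\mathbf q^T\hat{\mathbf m}$ subject to $\mathbf q^T\mathbf d=1$ and $\mathbf q^T\mathbf s(t)\ge0$. The point $\mathbf e_i/d_i$ is feasible. The objective is an average of constrained outputs, hence non-negative, so a minimizer exists.

Write a minimizer as $\mathbf q=q_i\mathbf e_i+\mathbf c$ with $\mathbf c\perp\mathbf e_i$. Then $q_i=(1-\mathbf c^T\mathbf d)/d_i$, and comparison with $\mathbf e_i/d_i$ gives

$$\mathbf c^T\hat{\mathbf m}\le\hat m_i\,\mathbf c^T\mathbf d/d_i\le o(1)\|\mathbf c\|.$$

Hence also $\mathbf c^T\mathbf m\le o(1)\|\mathbf c\|$. At the observation (12),

$$0\le\mathbf q^T\mathbf s\le|q_i|\delta+\mathbf c^T\mathbf m-\gamma\|\mathbf c\|.$$

Thus $\|\mathbf c\|\le2\delta|q_i|/\gamma$. The constraint $\mathbf q^T\mathbf d=1$ now gives $q_i=1+o(1)$. This proves (b) and completes the proof of Theorem 1. ∎

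### 4.2 The Cost of the Computation

Steps 1–6 use $O(r^2N_0)$ observations, since the same fresh observations can serve all the vectors in step 6. The work consists of polynomially many operations on matrices of size at most $n^2\times n^2$, together with $r-2$ semidefinite programs and $n$ linear programs. We count eigenvalue problems and these convex programs as polynomial-time subroutines, and we ignore round-off. The time is polynomial in $N$ with an exponent independent of $K$ and $M$. That exponent is large, and no claim of practical speed is made.

Parts A and B use non-negativity only through Lemma 1(a). They therefore give a result for ordinary ICA as well. Suppose that the sources satisfy the tail bound in (1), and that each has a cumulant of some order $3\le\rho\le r$ of size at least a fixed $\Delta$. Then Theorem 1(a) holds up to signs with $n^{r/2}(\log n)^C$ observations.

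## 5 Analysis of Polynomial Estimators

We now work in the setting of Theorem 2. Its last sentence is Lemma 1(b). Part (a) will follow from the next bound.

**Proposition.** Fix $\nu$, $r$ and $\ell\ge1$. There is a constant $C$ with the following property. Let $D\ge1$ and $\beta=CD^{11}/n$. If $\beta\le1/2$ and $N\beta^{r/2}\le1/2$, then every polynomial estimator $f$ of degree at most $D$ satisfies

$$|E\{fX_\ell\}|\le2n\beta^{\ell/4}E\{f^2\}^{1/2}.\tag{13}$$

As in [19], we construct a random variable of small norm that has the same low-degree correlations as the target. The construction uses the fact that rotation invariance reduces the data to a sum of $n$ independent vectors, one for each source. Its coefficients come from an expansion in mean parameters, similar to the small-correlation expansions of statistical physics [18].

### 5.1 The Proof of the Proposition

*A. Reduction to a sum.* Let $\xi(1),\dots,\xi(N)$ be the centered values of one source. Define its *features*

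$$Y_{\{t\}}=\xi(t),\qquad Y_{\{t,t'\}}=\xi(t)\xi(t')\quad(t\ne t'),\qquad Y_{\{t,t\}}=p(\xi(t)).$$

Here $p$ is the orthonormal polynomial of degree two for $\nu$. If $\nu$ has only two atoms, the features $Y_{\{t,t\}}$ are omitted. The features $Y_e$ are bounded, centered and orthonormal. Together with the constants, they span all polynomials of degree at most two in the $\xi(t)$, up to almost sure equality. Let $\mathbf Y^{(i)}$ be the feature vector of source $i$, and put $\bar{\mathbf Y}=\sum_i\mathbf Y^{(i)}$.

Average $f$ over $\mathbf A$, with the sources fixed. This preserves $E\{fX_\ell\}$ and does not increase $E\{f^2\}$. The result is an orthogonally invariant polynomial in the vectors $\mathbf s(t)$ and $(m,\dots,m)^T$. By the first fundamental theorem for the orthogonal group [24], it is a polynomial of degree at most $D$ in their inner products. These inner products are affine functions of $\bar{\mathbf Y}$.

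We may thus assume that $f$ is a polynomial of degree at most $D$ in $\bar{\mathbf Y}$. Put $\psi=\xi(1)\cdots\xi(\ell)$. By symmetry, $E\{fX_\ell\}=nE\{f\psi^{(1)}\}$, where $\psi^{(1)}$ is $\psi$ evaluated on the first source.

*B. Expansion in mean parameters.* For a single source, define the following power series in $\boldsymbol\theta=(\theta_e)$:

$$\varphi=E\{e^{\boldsymbol\theta^T\mathbf Y}\},\qquad\eta_e=E\{Y_ee^{\boldsymbol\theta^T\mathbf Y}\}/\varphi,\qquad L=E\{\psi e^{\boldsymbol\theta^T\mathbf Y}\}/\varphi.$$

Orthonormality gives $\boldsymbol\eta=\boldsymbol\theta+O(\|\boldsymbol\theta\|^2)$. So there is a unique series $\Psi$ with

$$L=\Psi(\boldsymbol\eta)=\sum_\alpha c_\alpha\boldsymbol\eta^\alpha,$$

where $\alpha=(\alpha_e)$ runs over multi-indices.

For $|\alpha|=k\le D$, list the features of $\alpha$, with multiplicity, as $e_1,\dots,e_k$. Let $\chi_\alpha$ be the average of $Y^{(i_1)}_{e_1}\cdots Y^{(i_k)}_{e_k}$ over the $(n)_k=n(n-1)\cdots(n-k+1)$ tuples of distinct sources. Two such products are orthogonal unless they place the same features on the same sources. Hence the $\chi_\alpha$ are mutually orthogonal, and

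$$E\{\chi_\alpha^2\}=\frac{\alpha!}{(n)_k},\qquad E\{\chi_\alpha e^{\boldsymbol\theta^T\bar{\mathbf Y}}\}=\varphi^n\boldsymbol\eta^\alpha,\qquad E\{\psi^{(1)}e^{\boldsymbol\theta^T\bar{\mathbf Y}}\}=\varphi^nL.$$

Compare Taylor coefficients up to order $D$. The variable $\psi^{(1)}-\sum_{|\alpha|\le D}c_\alpha\chi_\alpha$ is then seen to be orthogonal to every polynomial of degree at most $D$ in $\bar{\mathbf Y}$. By the Cauchy–Schwarz inequality,

$$E\{f\psi^{(1)}\}^2\le E\{f^2\}\sum_{|\alpha|\le D}\frac{c_\alpha^2\,\alpha!}{(n)_{|\alpha|}}.\tag{14}$$

*C. Most coefficients vanish.* Let $\deg_te\in\{0,1,2\}$ be the multiplicity of the observation index $t$ in $e$. Put $\deg_t\alpha=\sum_e\alpha_e\deg_te$.

**Lemma 3.** If $c_\alpha\ne0$, then $\deg_t\alpha\ge1$ for each $t\le\ell$. For each $t>\ell$, either $\deg_t\alpha=0$ or $\deg_t\alpha\ge r$. Moreover, deleting an observation $t>\ell$ from the model does not change the coefficients with $\deg_t\alpha=0$.

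*Proof.* Fix $t$. Let $I_d$ be the ideal of formal power series all of whose monomials have $\deg_t\ge d$.

As a function of $\xi(t)$, the feature $Y_e$ is orthogonal to polynomials of degree below $\deg_te$. The monomial $\mathbf Y^\alpha$ has degree $\deg_t\alpha$ in $\xi(t)$. Hence $\eta_e\in I_{\deg_te}$, and the substitution $\mathcal S:H(\boldsymbol\theta)\mapsto H(\boldsymbol\eta(\boldsymbol\theta))$ maps each $I_d$ into itself. The operator $\mathrm{id}-\mathcal S$ raises the total order of a series. So $\mathcal S^{-1}=\sum_{k\ge0}(\mathrm{id}-\mathcal S)^k$ also preserves $I_d$, and

$$H(\boldsymbol\eta(\boldsymbol\theta))\in I_d\quad\Longleftrightarrow\quad H\in I_d.\tag{15}$$

For $t\le\ell$, the same orthogonality gives $L\in I_1$. Then $\Psi\in I_1$ by (15).

Now let $t>\ell$. Use primes for the model without observation $t$, and write

$$\boldsymbol\theta^T\mathbf Y=\boldsymbol\theta'^T\mathbf Y'+y\,\xi(t)+u\,p(\xi(t)),\qquad y=\theta_{\{t\}}+\sum_{t'\ne t}\theta_{\{t,t'\}}\xi(t'),\quad u=\theta_{\{t,t\}}.$$

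Take $u=0$ if $p$ was omitted. Integrating over $\xi(t)$ replaces the last two terms in the exponent by

$$\Lambda(y,u)=\log\int e^{yx+u\,p(x)}\,d\nu(x).$$

A term $y^au^b$ of $\Lambda$ with $a+2b\ge r$ contributes only to $I_r$. We claim that all other terms have $a\le2$. This is immediate for $r=3$. For $r\ge4$ we have $p(x)=c(x^2-1)$, and the coefficient of $y^au^b$ involves only moments of order at most $a+2b<r$. It can therefore be computed with the Gaussian law in place of $\nu$. In that case $\Lambda$ is $y^2/(2-4cu)$ plus a function of $u$, which proves the claim.

A quadratic in $y$ is a linear combination of $1$ and the features $\mathbf Y'$. The constant part cancels in the ratios that define $\boldsymbol\eta$ and $L$. The remaining part changes $\boldsymbol\theta'$ into some vector of series $\tilde{\boldsymbol\theta}$ without constant terms. Thus, modulo $I_r$,

$$\eta_e(\boldsymbol\theta)\equiv\eta'_e(\tilde{\boldsymbol\theta})\quad(t\notin e),\qquad L(\boldsymbol\theta)\equiv L'(\tilde{\boldsymbol\theta})=\Psi'(\boldsymbol\eta'(\tilde{\boldsymbol\theta})).$$

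Hence $(\Psi-\Psi')(\boldsymbol\eta(\boldsymbol\theta))\in I_r$, and (15) gives $\Psi-\Psi'\in I_r$. The series $\Psi'$ contains no variable involving $t$, so the remaining assertions follow. ∎

*D. The other coefficients.* Suppose that $c_\alpha\ne0$ and $|\alpha|=k$. By Lemma 3, $c_\alpha$ can be computed in the model that contains only the observations occurring in $\alpha$. That model has at most $2k$ observations, and so at most $5k^2$ features.

In this model let $\boldsymbol\theta$ be complex with $\|\boldsymbol\theta\|_\infty\le2\varrho$, where $\varrho=c_0/k^4$ and $c_0$ is a small constant. Then $|\boldsymbol\theta^T\mathbf Y|=O(k^2\varrho)$, so $L$ is analytic and bounded by a constant. The Jacobian of $\boldsymbol\eta$ is the covariance matrix of the features under the weight $e^{\boldsymbol\theta^T\mathbf Y}/\varphi$. Its entries differ from those of the identity by $O(k^2\varrho)$. The absolute row sums of the difference are therefore at most $1/2$.

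It follows that for $\|\boldsymbol\eta_0\|_\infty\le\varrho$, the map $\boldsymbol\theta\mapsto\boldsymbol\eta_0+\boldsymbol\theta-\boldsymbol\eta(\boldsymbol\theta)$ is a contraction of the polydisc of radius $2\varrho$. Its fixed point is analytic in $\boldsymbol\eta_0$. So $\Psi$ is analytic and bounded on the open polydisc of radius $\varrho$, and Cauchy's estimate gives

$$|c_\alpha|\le(C_2k^4)^k.$$

Let $v$ be the number of observations $t>\ell$ occurring in $\alpha$. Each feature contributes at most two to $\sum_t\deg_t\alpha$, so Lemma 3 gives

$$2k\ge\ell+rv.$$

For given $k$ and $v$ there are at most $N^v(5k^2)^k$ such multi-indices. Also $\alpha!\le k^k$ and $(n)_k\ge(n/2)^k$. With $C\ge10C_2^2$, the sum in (14) is at most

$$\sum_{v\ge0}N^v\sum_{k\ge(\ell+rv)/2}\beta^k\le2\beta^{\ell/2}\sum_{v\ge0}(N\beta^{r/2})^v\le4\beta^{\ell/2}.$$

This proves (13). ∎

### 5.2 The Proof of Theorem 2

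(a) Take $c=\min\{1/40,\varepsilon/(6r)\}$. For $D=O(n^c)$ and $N=O(n^{r/2-\varepsilon})$, the hypotheses of the Proposition hold for large $n$. With $\ell=4$, it gives $E\{fX_4\}^2\le O(n^{22c})E\{f^2\}$. Hence $E\{(f-X_4)^2\}\ge n-O(n^{22c})$.

For the second statement, add six fresh observations, numbered $1,\dots,6$, and let $f=\prod_{t\le6}\mathbf w^T(\mathbf x(t)-\boldsymbol\mu)$. Then

$$E\{fX_6\}=E\Big\{\sum_i(\mathbf w^T\mathbf a_i)^6\Big\},\qquad E\{f^2\}=E\{\|\mathbf w\|^{12}\}.$$

The factor in (13) is $2n\beta^{3/2}=O(n^{33c/2-1/2})=o(1)$.

(b) We may assume $\varepsilon\le1$. The data are already white. Form $\hat{\mathbf R}$ with $\mathbf V=\mathbf I$, $\rho=r$ and $N_0$ of order $n^{r/2+\varepsilon}$, leaving out the first four observations. Its entries are polynomials of bounded degree. The proof of Lemma 2 applies with $\mathbf B=\mathbf U=\mathbf A$, and all the $\lambda_i$ equal one constant $\lambda\ne0$.

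Thus $\hat{\mathbf P}=\hat{\mathbf R}/\lambda$ is within $n^{-\varepsilon/3}$ of the rank-$n$ projector $\mathbf P=\sum_i(\mathbf a_i\otimes\mathbf a_i)(\mathbf a_i\otimes\mathbf a_i)^T$. Let $\boldsymbol\Pi$ project onto the top $n$ eigenvectors of $\hat{\mathbf P}$, and let $k=\lceil3/\varepsilon\rceil$. Then

$$\|\boldsymbol\Pi-\mathbf P\|_F^2\le2n\|\boldsymbol\Pi-\mathbf P\|^2=o(n),\qquad\|\hat{\mathbf P}^k-\boldsymbol\Pi\|_F^2\le o(n)+n^{2-2k\varepsilon/3}=o(n).$$

The sources are bounded, so the exceptional event of probability $n^{-\omega(1)}$ contributes negligibly to expectations. Put $\tilde{\mathbf x}=\mathbf x-\boldsymbol\mu$ and

$$f=(\tilde{\mathbf x}(1)\otimes\tilde{\mathbf x}(2))^T\,\hat{\mathbf P}^k\,(\tilde{\mathbf x}(3)\otimes\tilde{\mathbf x}(4)).$$

Replacing $\hat{\mathbf P}^k$ by $\mathbf P$ turns $f$ into $X_4$. Therefore $E\{(f-X_4)^2\}=E\{\|\hat{\mathbf P}^k-\mathbf P\|_F^2\}=o(n)$. ∎

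The obstruction in Theorem 2(a) does not come from a lack of information. Once $N/n\to\infty$, the empirical distribution functions of all projections converge uniformly. An exhaustive search then finds a unit vector $\mathbf w$ whose centered output has a law close to $\nu$. The outputs are uniformly subgaussian, so their $r$th cumulants are also close. This forces $\sum_i(\mathbf w^T\mathbf a_i)^r\to1$, and so $\mathbf w$ extracts a source.

## References

1. A. Auddy and M. Yuan. Large-dimensional independent component analysis: statistical optimality and computational tractability. *Annals of Statistics*, 53, 2025.
2. I. Diakonikolas and D. M. Kane. Non-Gaussian component analysis via lattice basis reduction. In *Proc. COLT*, 2022.
3. I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. FOCS*, 2017.
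4. R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics*, 52, 2024.
5. I. J. Good. A new formula for cumulants. *Mathematical Proceedings of the Cambridge Philosophical Society*, 78, 1975.
6. N. Goyal, S. Vempala, and Y. Xiao. Fourier PCA and robust tensor decomposition. In *Proc. STOC*, 2014.
7. S. B. Hopkins, J. Shi, and D. Steurer. Tensor principal component analysis via sum-of-squares proofs. In *Proc. COLT*, 2015.
8. S. B. Hopkins, T. Schramm, J. Shi, and D. Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. In *Proc. STOC*, 2016.
9. A. Hyvärinen, J. Karhunen, and E. Oja. *Independent Component Analysis.* Wiley, 2001.
10. T. Ma, J. Shi, and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. In *Proc. FOCS*, 2016.
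11. E. Oja and M. D. Plumbley. Blind separation of positive sources by globally convergent gradient search. *Neural Computation*, 16, 2004.
12. C. Pehlevan, S. Mohan, and D. B. Chklovskii. Blind nonnegative source separation using biological neural networks. *Neural Computation*, 29, 2017.
13. M. D. Plumbley. Conditions for nonnegative independent component analysis. *IEEE Signal Processing Letters*, 9(6):177–180, 2002.
14. M. D. Plumbley. Algorithms for nonnegative independent component analysis. *IEEE Transactions on Neural Networks*, 14(3):534–543, 2003.
15. M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18, 2013.
16. T. Schramm and D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. In *Proc. COLT*, 2017.
17. T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 50, 2022.
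18. V. Sessak and R. Monasson. Small-correlation expansions for the inverse Ising problem. *Journal of Physics A*, 42, 2009.
19. Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. In *Proc. STOC*, 2025.
20. J. Sun, Q. Qu, and J. Wright. Complete dictionary recovery over the sphere II. *IEEE Transactions on Information Theory*, 63, 2017.
21. G. Szegő. *Orthogonal Polynomials.* American Mathematical Society, 1939.
22. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.
23. R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
24. H. Weyl. *The Classical Groups.* Princeton University Press, 1939.
25. Z. Yuan and E. Oja. A FastICA algorithm for non-negative independent component analysis. In *Proc. ICA 2004*, LNCS 3195, pages 1–8, 2004.
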